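\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf Reverse Auctions for Relay Selection in D2D Networks: A Short Truthfulness Proof for Constant Power, and Counterexamples and Repairs for Variable Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A base station that recruits cellular users as relays has to pay for battery energy whose value only the users know. Aditya, Pancholi, Priyanka and Kasbekar proposed reverse auctions for this task in three scenarios: 1) constant power, 2) constant data rate, and 3) power chosen to approximately maximize the base station's utility. We give a one-paragraph proof of their theorem that the constant power auction is truthful and individually rational. It uses no auxiliary result, permits arbitrary tie-breaking, and applies whenever no relay is indispensable, which is needed for the payments to be finite. We also show that the truthfulness claims for scenarios 2) and 3), as stated in their arXiv paper, are false, and that no change of payments alone can restore them. The classical argument of Groves proves the third auction truthful when its interference test is unaffected by the bids, and gives truthful modified auctions for both scenarios, provided that no relay is indispensable and the optimal powers exist.
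\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

A cellular user with a weak link to the base station (BS) can often be served better through a nearby user, which forwards the data over a \emph{Device-to-Device (D2D)} link. Forwarding drains the relay's battery and interferes with uplink traffic. The BS therefore has to choose relays carefully and compensate them, without knowing how much each one values its energy. In a \emph{reverse auction}, it asks the relays for these valuations and computes an assignment and payments from the answers. An honest answer should always be optimal (\emph{truthfulness}) and should never lead to a loss (\emph{individual rationality}).

Aditya, Pancholi, Priyanka and Kasbekar~\cite{APPK} proposed such auctions for three scenarios: 1) all relays transmit at the same power, 2) each destination receives a prescribed data rate, and 3) the BS chooses the powers to approximately maximize its utility. Their principal alternative to the Vickrey-Clarke-Groves (VCG) mechanism is the auction for scenario 1). It minimizes a sum of costs per unit data rate, and it pays each winner a maximum taken over a family of matchings. \emph{This family changes with the winner's own bid}, which is what makes truthfulness non-obvious.

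In this paper, we give a short proof of their theorem on this auction~\cite[Theorem 3]{APPK}, at full strength. The idea is that \emph{the family excludes only terms that are smaller than those it retains}. The restriction to the family can therefore be dropped, and the remaining maximum does not contain the winner's bid. Throughout, we assume that no relay is indispensable; without this, the payments in~\cite{APPK} are not finite.

Theorems 4 and 5 of~\cite{APPK} make the same assertion for scenarios 2) and 3). These cannot be proved as stated: both auctions are individually rational, but we give three-relay instances in which a false bid is profitable. We prove Theorem 5 of~\cite{APPK} under the additional assumption that bids do not affect the interference test, and we give truthful modifications of both auctions, assuming that the optimal powers exist. All statements about~\cite{APPK} refer to its arXiv version of June 2019.

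Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:auctions} treats the three scenarios in turn, starting with the main proof. Section~\ref{sec:comparison} compares that proof with earlier arguments, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{APPK}, from which the model and the three auctions are taken. Its proof for the constant power case already notes that each individual term in the payment formula is unchanged by the winner's bid, and it compares these terms with the relay's cost. We use both observations. Our addition is to use the comparison to remove the bid-dependent family before any deviation is considered.

The principle that a bidder should face a price it cannot influence is due to Vickrey~\cite{Vickrey}. For bidders with one private parameter, truthfulness is characterized through monotone allocations in~\cite{Myerson},~\cite{AT}. When a bidder cares only about winning or losing, this becomes the rule that a monotone allocation should be paired with \emph{critical value} payments; see~\cite{LOS},~\cite{MN},~\cite{BLP}, and see~\cite{KLW} for critical values of composite allocation rules. The price in our proof is such a critical value, and the last sentence of the proof is Vickrey's argument. However, we neither establish monotonicity nor invoke a characterization.

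Our counterexamples violate the necessary monotonicity condition of~\cite{Myerson},~\cite{AT}. The modified auctions are VCG-type mechanisms~\cite{Clarke},~\cite{Groves} that maximize an affine objective~\cite{Roberts} over a fixed range of outcomes~\cite{NR}. We claim no novelty for that technique.

\section{Network Model and Problem Formulation}
\label{sec:model}
\subsection{Network Model}
There are finite nonempty sets $\mathbf{R}$ of relays and $\mathbf{D}$ of destinations. If relay $i$ serves destination $j$ at power $P\in[0,P_m]$, then $j$ receives the data rate $\Gamma_{i,j}(P)$, the BS suffers the interference cost $C_{i,j}(P)$, and $i$ incurs the energy cost
\[
\alpha_i(P+P_{c,i}).
\]
Here $P_{c,i}$ is the processing power and $\alpha_i$ is the private \emph{valuation} of relay $i$. The BS knows everything except the valuations. It earns $a$ per unit data rate and fixes an interference threshold $C_T$.

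No particular form of $\Gamma_{i,j}$ or $C_{i,j}$ is assumed. The model thus includes normal, amplify-and-forward, decode-and-forward and selection relaying. Pairs $(i,j)$ that the relaying scheme rules out on the basis of channel conditions are discarded in advance.

\subsection{Game Formulation}
Each relay $i$ submits a bid $\hat\alpha_i$. A relay that is given a destination \emph{wins}, and its utility is its payment minus its true energy cost. Any other relay \emph{loses} and has utility $0$. An auction is \emph{truthful} if $\hat\alpha_i=\alpha_i$ maximizes the utility of each relay $i$, whatever the others bid. It is \emph{individually rational} if this bid always gives non-negative utility.

\subsection{Terminology and Standing Assumption}
Each auction declares some edges $(i,j)\in\mathbf{R}\times\mathbf{D}$ \emph{allowed} and gives them weights. An \emph{assignment} $m$ is a matching of allowed edges that covers $\mathbf{D}$, and $w_m$ is its total weight. The auction selects an assignment $m^*$ of optimal weight, with ties broken arbitrarily. We write $w^{-i}$ for the optimal weight among assignments that do not use relay $i$; it does not depend on $\hat\alpha_i$. We assume throughout:
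\begin{itemize}
\item[(A)] No relay is indispensable, i.e., for each $i\in\mathbf{R}$, some assignment does not use $i$.
\end{itemize}

\begin{remark}
In~\cite{APPK}, the other edges get infinite weight and the optimization runs over maximal matchings of the complete bipartite graph. Under (A), this gives the same auctions. If (A) fails, then either no maximal matching has finite weight, or some relay belongs to all those that do. In the latter case, that relay wins and the term $w^{-i}$ in its payment is not finite. So (A) excludes no instance in which the payments of~\cite{APPK} are real numbers.
\end{remark}

\section{Analysis of the Reverse Auctions}
\label{sec:auctions}
\subsection{Constant Power Case}
\label{sec:power}
All relays transmit at a fixed power $P$. Write $\Gamma_{i,j}=\Gamma_{i,j}(P)$, and let
\[
E_i=\alpha_i(P+P_{c,i}),\qquad e_i=\hat\alpha_i(P+P_{c,i})
\]
be the true and declared costs of relay $i$. The auction of~\cite{APPK} is as follows.
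\begin{enumerate}
\item Allow the edge $(i,j)$ if $C_{i,j}(P)\le C_T$ and $\Gamma_{i,j}>0$, and give it the weight $e_i/\Gamma_{i,j}$.
\item Select an assignment $m^*$ of minimum weight.
\item For an assignment $m$ containing an edge $(i,j)$, put
\begin{equation}
\label{eq:term}
p_{i,m}=e_i+\Gamma_{i,j}\,(w^{-i}-w_m).
\end{equation}
Pay each winner $i$ the amount
\begin{equation}
\label{eq:pay}
p_i=\max\{p_{i,m}: m\text{ uses }i,\ w_m\le w^{-i}\}.
\end{equation}
\end{enumerate}
The following is Theorem 3 of~\cite{APPK}.

\begin{theorem}
\label{th:main}
Under (A), the constant power auction is truthful and individually rational.
\end{theorem}

\begin{IEEEproof}
Fix a relay $i$ and the other bids. Let $m$ range over \emph{all} assignments that use $i$, and put
\[
T=\max_m p_{i,m}
\]
(if there is no such $m$, every bid earns $0$). Relay $i$ contributes $e_i/\Gamma_{i,j}$ to $w_m$, so $e_i$ cancels in~\eqref{eq:term}, and $T$ does not depend on the bid of $i$. Also, $p_{i,m}-e_i$ has the sign of $w^{-i}-w_m$, so~\eqref{eq:pay} is the maximum of those $p_{i,m}$ that are at least $e_i$. If $i$ wins, then $p_{i,m^*}$ is one of them, and so $p_i=T\ge e_i$. If $i$ loses, then $w^{-i}=w_{m^*}\le w_m$ for every $m$, and so $T\le e_i$. Hence every bid earns $T-E_i$ or $0$, and the truthful bid, for which $e_i=E_i$, earns the larger of the two.
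\end{IEEEproof}

\begin{remark}
The proof does not use the formula for the energy cost. It applies unchanged if, for example, a constant is added to $E_i$ and $e_i$, as suggested in a footnote of~\cite{APPK}. It does need the cost of a relay to be the same for all destinations, which fails in the next scenario.
\end{remark}

\subsection{Constant Data Rate Case}
\label{sec:rate}
Destination $j$ now requests a rate $\Gamma_j>0$, which relay $i$ can deliver at power $P_{i,j}$. The auction of~\cite{APPK} allows $(i,j)$ if $P_{i,j}\le P_m$ and $C_{i,j}(P_{i,j})\le C_T$. Otherwise it is as in Section~\ref{sec:power}, with $e_i$ replaced by $\hat\alpha_i(P_{i,j}+P_{c,i})$ and $\Gamma_{i,j}$ by $\Gamma_j$.

We recall a standard necessary condition for truthfulness~\cite{Myerson},~\cite{AT}. Fix the other bids, and suppose that the bids $\alpha<\alpha'$ make a relay spend total powers $q,q'$ and receive payments $p,p'$. Truthfulness requires $p-\alpha q\ge p'-\alpha q'$ and $p'-\alpha' q'\ge p-\alpha' q$. Adding these gives
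\begin{equation}
\label{eq:mono}
q\ge q'.
\end{equation}

\begin{proposition}
\label{pr:rate}
Under (A), the constant data rate auction is individually rational. There is an instance satisfying (A) in which it is not truthful, and in which no other payments make its allocation rule truthful.
\end{proposition}

\begin{IEEEproof}
A winner $i$ has $w_{m^*}\le w^{-i}$. So it is paid at least $p_{i,m^*}$, which is at least its declared cost. This proves individual rationality.

Take three relays and two destinations, with $\Gamma_1=1$, $\Gamma_2=4$, $P_{c,i}=0$ and
\[
(P_{1,1},P_{1,2})=(2,4),\quad (P_{i,1},P_{i,2})=(7,20)\ \ (i=2,3).
\]
These powers arise under normal relaying, with $\Gamma_{i,j}(P)=\log_2(1+\gamma_{i,j}P)$ and $\gamma_{i,j}=(2^{\Gamma_j}-1)/P_{i,j}$. Let $C_{i,j}(P)=P$ and $C_T=P_m=20$, so that every edge is allowed. Let relays 2 and 3 bid $1$.

Then $w^{-1}=12$. An assignment containing $(1,1)$ has weight $2\hat\alpha_1+5$ and $p_{1,m}=7$. One containing $(1,2)$ has weight $\hat\alpha_1+7$ and $p_{1,m}=20$. This gives the following outcomes for relay 1.
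\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Bid & Weights & Destination & Power & Payment\\\hline
1 & $7,\ 8$ & 1 & 2 & 20\\\hline
3 & $11,\ 10$ & 2 & 4 & 20\\\hline
\end{tabular}
\end{center}
If $\alpha_1=3$, the truthful bid earns $20-12=8$, whereas the bid $1$ earns $20-6=14$. Moreover, the higher bid leads to the higher power, so~\eqref{eq:mono} fails regardless of the payments.
\end{IEEEproof}

A truthful replacement is given after Theorem~\ref{th:fixed}.

\subsection{Power Chosen by the BS}
\label{sec:utility}
Let
\[
U_{i,j}(P)=a\Gamma_{i,j}(P)-\hat\alpha_i(P+P_{c,i})-C_{i,j}(P).
\]
The third auction of~\cite{APPK} finds a maximizer $P^*_{i,j}$ of $U_{i,j}$ on $[0,P_m]$. It allows $(i,j)$ if $C_{i,j}(P^*_{i,j})\le C_T$, and gives this edge the weight $U_{i,j}(P^*_{i,j})$. It selects an assignment $m^*$ of \emph{maximum} weight, so $w^{-i}$ is now a maximum too. If $(i,j)\in m^*$, then relay $i$ transmits at power $P^*_{i,j}$ and is paid
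\begin{equation}
\label{eq:pay3}
p_i=\hat\alpha_i(P^*_{i,j}+P_{c,i})+w_{m^*}-w^{-i}.
\end{equation}
Since $P^*_{i,j}$ depends on $\hat\alpha_i$, a relay may be able to pass the interference test by lying.

\begin{proposition}
\label{pr:utility}
Under (A), the above auction is individually rational. There is an instance satisfying (A) in which it is not truthful, and in which no other payments make its allocation rule truthful.
\end{proposition}

\begin{IEEEproof}
A truthful winner earns $w_{m^*}-w^{-i}\ge0$, which proves individual rationality.

Take three relays and one destination, with $\Gamma_{i,1}(P)=\log_2(1+P)$, $C_{i,1}(P)=P$, $P_{c,i}=0$, $a=12\ln 2$, $C_T=4$ and $P_m=20$. Then
\[
U_{i,1}(P)=12\ln(1+P)-(\hat\alpha_i+1)P,
\]
so the bids $1,2,3$ give the powers $P^*_{i,1}=5,3,2$, respectively. Let relays 2 and 3 bid $3$. Their edges are allowed and have weight $12\ln3-8$.

Let $\alpha_1=1$. If relay 1 bids truthfully, it fails the test because $5>C_T$, and it earns $0$. If it bids $2$, its edge is allowed and has weight $12\ln4-9>12\ln3-8$. It then wins and, by~\eqref{eq:pay3}, earns $12\ln(4/3)+2>0$. Raising its bid has raised the power it spends from $0$ to $3$, so~\eqref{eq:mono} fails regardless of the payments.
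\end{IEEEproof}

The remedy is to decide which powers are permitted before the bids arrive. Fix sets $\mathcal{P}_{i,j}\subseteq[0,P_m]$. The \emph{fixed range auction} allows $(i,j)$ if $\mathcal{P}_{i,j}\ne\emptyset$, and takes $P^*_{i,j}$ to be a maximizer of $U_{i,j}$ on $\mathcal{P}_{i,j}$. The weights, selection rule and payments are as above.

\begin{theorem}
\label{th:fixed}
If (A) holds and the maximizers $P^*_{i,j}$ exist for all bids, then the fixed range auction is truthful and individually rational.
\end{theorem}

\begin{IEEEproof}
We follow Groves~\cite{Groves}. An \emph{outcome} is an assignment together with a permitted power for each of its edges. The auction selects an outcome that maximizes the sum of the $U$-values of its edges. Fix $i$ and the other bids, and let $S(o)$ be this sum for the outcome $o$, evaluated with $\alpha_i$ in place of $\hat\alpha_i$. If $o$ is selected, then $i$ earns $S(o)-w^{-i}$. For a winner this is~\eqref{eq:pay3}, and for a loser both quantities are $0$. The set of outcomes, the function $S$ and the number $w^{-i}$ do not depend on $\hat\alpha_i$. The truthful bid makes the auction maximize $S$, and $\max S\ge w^{-i}$.
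\end{IEEEproof}

Under its hypotheses, Theorem~\ref{th:fixed} has three applications.
\begin{enumerate}
\item \emph{The original third auction.} Suppose that, on each edge, the result of the interference test is the same for all bids. This holds, for example, if $C_{i,j}\le C_T$ on $[0,P_m]$. Take $\mathcal{P}_{i,j}=[0,P_m]$ on the edges that pass and $\mathcal{P}_{i,j}=\emptyset$ on the rest. This proves Theorem 5 of~\cite{APPK} in that case.
\item \emph{A repair for scenario 3).} Take
\[
\mathcal{P}_{i,j}=\{P\in[0,P_m]:C_{i,j}(P)\le C_T\}.
\]
The maximizers exist if $\Gamma_{i,j}$ and $C_{i,j}$ are continuous.
\item \emph{A repair for scenario 2).} Take $\mathcal{P}_{i,j}=\{P_{i,j}\}$ on the edges allowed in Section~\ref{sec:rate} and $\mathcal{P}_{i,j}=\emptyset$ on the rest. Every destination receives its requested rate.
\end{enumerate}
Both repairs respect the threshold $C_T$. Both change the allocation rule, as Propositions~\ref{pr:rate} and~\ref{pr:utility} show they must.

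\section{Comparison with Earlier Proofs}
\label{sec:comparison}
\subsection{The Original Proof}
The proof of Theorem 3 in~\cite{APPK} runs the auction twice, with the true and the false bid, and keeps track of two sets of weights, payment terms and families of matchings. It splits according to whether the truthful relay wins, and then according to the direction of the lie. For a relay that wins under both bids, the comparison of the maxima over the two families is left to the reader.

The proof of Theorem~\ref{th:main} examines a single run with an arbitrary bid. It needs no second set of weights and does not distinguish overbidding from underbidding. The omitted comparison also disappears, because every winning bid is paid the same unrestricted maximum $T$. Both conclusions come from one statement: the truthful utility is $\max\{T-E_i,0\}$.

\subsection{The Critical Value Approach}
The simplest alternative known to us is the general method of~\cite{LOS},~\cite{MN}. One shows that a winner still wins after lowering its bid, finds the critical bid, and checks that~\eqref{eq:pay} is the declared cost at that bid. One then applies the theorem on monotone allocations with critical payments. That theorem says nothing about the particular formula~\eqref{eq:pay}, so the bid-dependent family still has to be dealt with. Our proof deals with it by one sign comparison, and the same comparison shows that a winner has $e_i\le T$ and a loser has $e_i\ge T$. The monotonicity step and the general theorem are then unnecessary, and ties need no separate treatment.

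\section{Conclusions}
\label{sec:conclusions}
When no relay is indispensable, the constant power auction of~\cite{APPK} offers each relay a price determined by the other bids. This becomes visible once a redundant restriction is removed from the payment formula, and truthfulness and individual rationality follow at once. The two variable power auctions are individually rational but, as stated, not truthful in general. Optimizing the BS's declared utility over power sets fixed in advance gives truthful replacements whenever no relay is indispensable and the optimal powers exist. We have not evaluated the numerical performance of these replacements.

\end{document}
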